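# Adaptive Local Ratio and the Undecidability of Approximation Ratios for Vertex Deletion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal F$ be a finite family of graphs, the largest of which has $k$ vertices. The local-ratio technique gives a $k$-approximation for deleting a minimum-weight set of vertices that destroys all induced copies of members of $\mathcal F$. For many families a careful choice of models does better, and one would like to know the best achievable ratio. We show that, unless P = NP, no algorithm can determine this ratio from $\mathcal F$, even within a factor $o(k)$. More precisely, there is an absolute constant $c$ for which it is undecidable which of two extremes occurs. In the first, a simple adaptive local-ratio algorithm is a $c$-approximation. In the second, its ratio is exactly $k$, and approximation within $k-1-\epsilon$ is NP-hard (within $k-\epsilon$ under the Unique Games Conjecture). This remains true when all members of $\mathcal F$ but one are fixed.

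**Key words.** local-ratio technique, approximation algorithms, vertex deletion, hardness of approximation, undecidability

## 1. Introduction

A local-ratio algorithm [3] repeatedly subtracts a simple weight function, called a *model*, from the input weights. If its output is $r$-approximate for each model used, then it is $r$-approximate for the input. Designing such an algorithm therefore comes down to finding good models.

Mestre [17] proposed leaving this task to the algorithm. In every iteration, his algorithm for data migration chooses a model of least local ratio. He then expressed its worst-case ratio as a factor-revealing program and solved the program exactly. He suggested that adaptive choices might bring out the full power of the technique for other problems as well.

This invites a general plan: given a problem, optimize over the models, compute the resulting ratio, and compare it with the hardness of the problem. The natural test for the plan is vertex deletion, where the local-ratio technique originated. This paper shows that there the plan cannot be carried out in general. Adaptivity can improve the ratio by an arbitrarily large factor, but no procedure can tell when it does. Unless P = NP, the same obstacle applies to the best polynomial-time algorithm of any kind.

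### 1.1. Our results

Fix a finite family $\mathcal F$ of graphs, and let $k$ be the largest number of vertices in a member. The input of *$\mathcal F$-deletion* is a graph with nonnegative vertex weights. The goal is a minimum-weight vertex set meeting every induced copy of a member of $\mathcal F$. Examples include vertex cover and deletion to cluster graphs, split graphs, cographs, and line graphs. Each such problem has a $k$-approximation.

We study one adaptive local-ratio algorithm, ALR, that applies to every $\mathcal F$. For each recursively enumerable set $X$ of integers we construct a constant $c$, a finite family $\mathcal B$, and explicit graphs $H_n$ on $n+O(1)$ vertices. For $n\ge c$, the family $\mathcal B\cup\{H_n\}$ behaves as follows (Theorem 3.4).

* If $n\notin X$, then ALR is a $c$-approximation.
* If $n\in X$, then the ratio of ALR is exactly $k$, and approximation within $k-1-\epsilon$ is NP-hard. Under the Unique Games Conjecture (UGC), so is approximation within $k-\epsilon$.

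Take $X$ to be the halting set. It follows unconditionally that the ratio of ALR cannot be computed, or even estimated within a factor $o(k)$. If P ≠ NP, the same holds for the best ratio achievable in polynomial time. If the UGC also holds, it is undecidable whether the factor $k$ can be improved by any constant. A proof of the UGC has recently been announced [20]. We mark each statement that uses it.

A variant concerns exact algorithms (Theorem 3.5). There is a single class of inputs, defined by finitely many forbidden induced subgraphs, on which $\{H_n\}$-deletion is either solved exactly by ALR or NP-hard to approximate within a factor $n$. It is undecidable which is the case.

The construction makes a graph run a Turing machine along every chain of overlapping copies of $H_n$. A chain may not close up while the machine is running. If the machine never halts, the copies are arranged essentially as a forest, and a good model always exists. If it halts, sufficiently long cycles are permitted, and there is room for any bounded-degree hypergraph of sufficiently large girth.

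### 1.2. Related work on vertex deletion

Lewis and Yannakakis [15] proved that deletion to any nontrivial hereditary property is NP-hard. Lund and Yannakakis [16] strengthened this to hardness of approximation within some constant. For particular families, the trivial factor has been beaten by choosing models from the structure of the input. A prominent example is cluster vertex deletion [9, 1].

Guruswami and Lee [11] studied how approximability depends on the pattern. They proved hardness $k-1-\epsilon$ for hitting all copies, induced or not, of a 2-connected graph. Lee and Wang [14] proved strong lower bounds for certain trees. Brüstle et al. [5] asked for which patterns the factor $k$ can be improved. In the induced case they showed, assuming the UGC and NP ⊄ BPP, that it cannot be improved when the pattern or its complement is 2-connected. Our results rule out a decidable answer for finite families of induced patterns, assuming the UGC and P ≠ NP.

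Maximum constraint satisfaction problems behave differently. Under the UGC, their optimal ratios can be computed to any precision [21, 22].

The closest earlier undecidability result is due to Kolaitis and Thakur [13]. Unless P = NP, one cannot decide whether an arbitrary first-order formula defines an approximable problem. A finite list of forbidden subgraphs is far less expressive, since it can never demand that a vertex exist. Our proof obtains the vertices it needs from the existence of a cycle.

Several ingredients have precedents. The way a computation is spread over the intervals of a path is that of trellis automata [6]. Local rules that propagate until a machine halts appear in work on Datalog [10] and distributed computing [19]. Braunfeld [4] encoded tilings in hereditary graph classes to show that joint embedding is undecidable. Our girth reduction is a deterministic version of the cloud construction in [11].

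## 2. Algorithmic framework

An *obstruction* in a graph $G$ is a vertex set inducing a member of $\mathcal F$. A *solution* is a vertex set meeting every obstruction. A vertex is *shared* if it lies in at least two obstructions. We write $s(Q)$ for the number of shared vertices in an obstruction $Q$.

The models of ALR are the indicator functions $\mathbf 1_Q$ of obstructions. As in [2], the algorithm maintains an inclusion-minimal solution. As in [17], it chooses the model with the best bound on its local ratio. Ties are broken without reference to the weights.

**Algorithm 1.** ALR$(G,w)$.

```
1. if G has no obstruction then return ∅
2. if some vertex v has w(v) = 0 then
3.     S ← ALR(G − v, w)
4.     if S is a solution for G then return S else return S ∪ {v}
5. choose an obstruction Q minimizing s(Q)
6. ε ← min { w(v) : v ∈ Q }
7. return ALR(G, w − ε·1_Q)
```

For fixed $\mathcal F$ this takes polynomial time.

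**Lemma 2.1.** *Let $r\ge1$. If every obstruction chosen in line 5 has $s(Q)\le r$, then ALR returns an $r$-approximate solution.*

*Proof.* We show by induction that the output is minimal and has weight at most $r\,w(S^*)$ for every solution $S^*$. Lines 2–4 preserve both properties, since $v$ has weight zero and is added only when needed.

Let $S$ be the set returned in line 7. If $S$ contains an unshared vertex of $Q$, then by minimality it contains no other vertex of $Q$. Otherwise $|S\cap Q|\le s(Q)$. In both cases $|S\cap Q|\le r\le r|S^*\cap Q|$. Adding $\varepsilon$ times this inequality to the inductive bound for $w-\varepsilon\mathbf 1_Q$ completes the proof. ∎

Let $\rho(\mathcal F)$ be the worst-case ratio of ALR. Let $\alpha(\mathcal F)$ be the infimum of the ratios of all polynomial-time algorithms. Then $\alpha(\mathcal F)\le\rho(\mathcal F)\le k$.

## 3. Encoding a computation

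Fix a recursively enumerable set $X$. We first put its computations in a convenient form.

**Lemma 3.1.** *There are a finite set $\Gamma$, a subset of* halting *elements, distinct nonhalting elements $\square,\triangleright,1,\#$, and a map $F:\Gamma^2\to\Gamma$ with the following property. For $n\ge2$, define $t(a,b)$ for $a,b\ge0$ by*

$$t(a,0)=\square,\qquad t(0,b)=\begin{cases}\triangleright& b=1,\\ 1&1<b<n,\\ \#&b=n,\\ \square&b>n,\end{cases}$$

$$t(a,b)=F\big(t(a-1,b),\,t(a,b-1)\big)\qquad(a,b\ge1).$$

*Then $t$ has a halting entry if and only if $n\in X$.*

*Proof.* Take a Turing machine that starts on square 1, with ones on squares $2,\dots,n-1$ and $\#$ on square $n$. We may assume that it never moves left of square 1 and that it halts exactly when $n\in X$. After halting, it keeps its configuration.

Let $u(a,b)$ be the content of square $b-a$ at time $a$, including the state if the head is there. Let $u(-1,b)$ be blank. For $a\ge1$, the value $u(a,b)$ is a fixed function of $u(a-1,b-2)$, $u(a-1,b-1)$, and $u(a-1,b)$. Put

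$$t(a,b)=\big(u(a-1,b-1),\,u(a-1,b),\,u(a,b)\big).$$

For $a,b\ge1$, this triple is determined by $t(a-1,b)$ and $t(a,b-1)$. The boundary values have the stated form. Call a triple halting if its last entry contains the halting state. ∎

Define the set of *symbols*

$$\Sigma=\mathbb Z_3\times\{\mathsf{left},\mathsf{right},\mathsf{inner}\}\times\Gamma .$$

**The graphs.** Let $h=11+2|\Sigma|$. Let $Y$ be the path $y_1\cdots y_h$ with the chords $y_1y_3$ and $y_2y_5$. Let $Y_n$ be obtained from $Y$ by adding a path

$$y_h\,p_1\,p_2\cdots p_{n+3}\,y_1$$

through $n+3$ new vertices. Let $Z$ be a clique on nine further vertices. Joining $Z$ completely to $Y$ gives the graph $T$, and joining it completely to $Y_n$ gives $H_n$.

We give the vertices $y_6,\dots,y_h$ second names:

$$o_1,o_2,\qquad \lambda_1,\dots,\lambda_4,\qquad r^\sigma_1,r^\sigma_2\quad(\sigma\in\Sigma).$$

**Lemma 3.2.** *Every embedding of $T$ in $H_n$ maps $Z$ to itself and fixes each $y_i$.*

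*Proof.* The graph $Y_n$ has maximum degree 3, so comparing degrees shows that $Z$ maps to $Z$. The only triangle of $Y_n$ is $y_1y_2y_3$, and its only 4-cycle is $y_2y_3y_4y_5$. Hence $y_1$ is fixed and $\{y_4,y_5\}$ is preserved. As $y_4$ has degree 2 in $Y_n$, the vertex $y_5$ is fixed. This fixes $y_2,y_3,y_4$, and then $y_6,\dots,y_h$ in turn. ∎

**Definition 3.3.** Let $G$ be any graph.

* A *tag* is a vertex set $\tau$ inducing $T$. By Lemma 3.2, the set $Z(\tau)$ and the vertices $y_i(\tau)$ are well defined.
* A *port* of $\tau$ is a vertex outside $\tau$ adjacent to all of $Z(\tau)$. Two distinct tags *meet at* $x$ if $x$ is a port of both.
* An ordered pair $(\tau,\tau')$ of distinct tags *carries* $\sigma$ if $\sigma$ is the unique symbol for which all four edges $o_i(\tau)\,r^\sigma_j(\tau')$ are present. The *phase* of the pair is then the first coordinate of $\sigma$. A pair $(\tau,\tau)$ carries no symbol and has phase 0.
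* A *window* of $\tau$ is a path $(q_1,q_2,q_3,q_4)$ of distinct ports of $\tau$. It is *lit by* $\tau'$ if $q_i$ is adjacent to $\lambda_i(\tau')$ for at least three values of $i$.

Informally, the symbol on the two ends of a chain of tags records the length of the chain modulo 3, the position of a distinguished *origin* on it, and an entry $t(a,b)$. Here $a$ and $b$ are the distances from the origin to the two ends. Windows slide along $p_1,\dots,p_{n+3}$ and supply the input $n$.

**The rules.** Consider the following conditions on $G$. They do not depend on $n$.

**(R1)** For every tag $\tau$, the vertex $y_h(\tau)$ is adjacent to at most one port of $\tau$. Each port of $\tau$ has at most two neighbors among $y_h(\tau)$ and the ports of $\tau$.

**(R2)** If $\tau$ and $\tau'$ meet, then $(\tau,\tau')$ carries $(1,\mathsf{left},\triangleright)$ or $(1,\mathsf{right},\square)$. In the first case, every window of $\tau$ whose first vertex is adjacent to $y_h(\tau)$ is lit by $\tau'$.

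**(R3)** Suppose that $\tau_1,\tau_2$ meet at $x$, that $\tau_3,\tau_4$ meet at $y\ne x$, and that $(\tau_2,\tau_3)$ has phase $d-1$. Suppose also that $(\tau_1,\tau_3)$ carries $(d,f_1,\gamma_1)$ and $(\tau_2,\tau_4)$ carries $(d,f_2,\gamma_2)$, where $\gamma_1,\gamma_2$ are nonhalting. Then $(\tau_1,\tau_4)$ carries a symbol $(d+1,f,\gamma)$ satisfying the following.

* (a) If $f=\mathsf{left}$, then $f_1=\mathsf{left}$. If $f=\mathsf{right}$, then $f_2=\mathsf{right}$. If $f=\mathsf{inner}$, then $f_1\ne\mathsf{left}$ and $f_2\ne\mathsf{right}$.
* (b) If $f=\mathsf{inner}$, then $\gamma=F(\gamma_2,\gamma_1)$. If $f=\mathsf{right}$, or if $f=\mathsf{left}$ and $\gamma_1\in\{\#,\square\}$, then $\gamma=\square$.
* (c) Suppose $f=\mathsf{left}$, and let $(q_1,\dots,q_5)$ be a path of ports of $\tau_1$ such that $(q_1,\dots,q_4)$ is lit by $\tau_3$. Then $(q_2,\dots,q_5)$ is lit by $\tau_4$. Moreover, $\gamma=\#$ if $q_5$ is adjacent to $y_1(\tau_1)$, and $\gamma=1$ otherwise.

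A violation of a rule involves at most four tags and seven more vertices, and depends only on the subgraph they induce. Put $c=4|T|+7$. Let $\mathcal B$ be the family of all graphs on at most $c$ vertices that violate a rule. A graph satisfies (R1)–(R3) exactly when it has no induced subgraph in $\mathcal B$.

**Theorem 3.4.** *Let $n\ge c$, $\mathcal F_n=\mathcal B\cup\{H_n\}$, and $k=|H_n|=n+|T|+3$.*

1. *If $n\notin X$, then $\rho(\mathcal F_n)\le c$.*
2. *If $n\in X$, then $\rho(\mathcal F_n)=k$. For every $\epsilon>0$, unweighted $\mathcal F_n$-deletion is NP-hard to approximate within $k-1-\epsilon$, and within $k-\epsilon$ under the UGC.*

For the exact version we add one rule.

**(R4)** Distinct tags are disjoint, and no vertex of a tag is a port of any tag.

Let $\mathcal C$ be the class of graphs satisfying (R1)–(R4). It too is defined by finitely many forbidden induced subgraphs.

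**Theorem 3.5.** *Let $n\ge2$, and consider $\{H_n\}$-deletion on inputs from $\mathcal C$. If $n\notin X$, then ALR finds an optimal solution. If $n\in X$, then the unweighted problem is NP-hard to approximate within $n+2-\epsilon$ for every $\epsilon>0$.*

**Corollary 3.6.** *There is an absolute constant $c$ such that the following hold for finite families $\mathcal F$ with $k>c+1$.*

1. *No algorithm distinguishes $\rho(\mathcal F)\le c$ from $\rho(\mathcal F)=k$.*
2. *If P ≠ NP, no algorithm distinguishes $\alpha(\mathcal F)\le c$ from $\alpha(\mathcal F)\ge k-1$. In particular, none estimates $\alpha(\mathcal F)$ within a factor $o(k)$.*
3. *If P ≠ NP and the UGC holds, it is undecidable whether $\alpha(\mathcal F)<k$.*

*Proof.* Apply Theorem 3.4 to the halting set. The family $\mathcal F_n$ is computable from $n$. Any of these algorithms would therefore decide membership in $X$ for all sufficiently large $n$, which is impossible. ∎

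The next three sections prove the two theorems.

## 4. A constant local ratio

Assume that $n\notin X$ and that $G$ satisfies (R1)–(R3). Call an induced copy of $H_n$ a *cell*. By Lemma 3.2, a cell contains exactly one tag. We call its other vertices $p_1,\dots,p_{n+3}$ the *ports of the cell*; they are ports of its tag. By (R1), the tag determines $p_1$, then $p_2$, and so on. Thus distinct cells have distinct tags, and we use the same name for a cell and its tag.

*Window $b$* of a cell is $(p_b,\dots,p_{b+3})$, for $1\le b\le n$.

**Lemma 4.1.** *The bipartite graph joining each cell to its ports is a forest.*

*Proof.* Suppose it has a cycle $Q_0,x_1,Q_1,\dots,x_m,Q_m=Q_0$, where $m\ge2$. Put $\omega(i,i)=i$. By induction on $j-i$, we find for all $0\le i<j\le m$ an index $\omega=\omega(i,j)\in[i,j]$ with three properties.

1. The pair $(Q_i,Q_j)$ carries $(j-i,\,f,\,t(\omega-i,j-\omega))$. Here $f$ is $\mathsf{left}$ if $\omega=i$, $\mathsf{right}$ if $\omega=j$, and $\mathsf{inner}$ otherwise.
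2. If $\omega\ne j$, then $\omega=\omega(i,j-1)$. If $\omega\ne i$, then $\omega=\omega(i+1,j)$.
3. If $\omega=i$ and $j-i\le n$, then window $j-i$ of $Q_i$ is lit by $Q_j$.

For $j=i+1$ this follows from (R2). For $j\ge i+2$, apply (R3) to $Q_i,Q_{i+1},Q_{j-1},Q_j$ and the distinct ports $x_{i+1},x_j$. Its hypotheses hold by induction, since $t$ has no halting entry. Let $(j-i,f,\gamma)$ be the resulting symbol. There are three cases.

If $f=\mathsf{right}$, put $\omega=j$. Part (a) gives $\omega(i+1,j)=j$, and part (b) gives $\gamma=\square=t(j-i,0)$.

If $f=\mathsf{left}$, put $\omega=i$ and $b=j-i$. Part (a) gives $\omega(i,j-1)=i$. When $b>n$, we have $\gamma_1=t(0,b-1)\in\{\#,\square\}$, so $\gamma=\square=t(0,b)$. When $b\le n$, apply (c) to $p_{b-1},\dots,p_{b+3}$. It shows that window $b$ is lit. It also gives $\gamma=t(0,b)$, because $p_{b+3}$ is adjacent to $y_1$ exactly when $b=n$.

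If $f=\mathsf{inner}$, part (a) gives $\omega(i,j-1)\ne i$ and $\omega(i+1,j)\ne j$. By property 2, both equal $\omega(i+1,j-1)$. Take this index as $\omega$, and put $a=\omega-i$ and $b=j-\omega$. Part (b) gives

$$\gamma=F\big(t(a-1,b),t(a,b-1)\big)=t(a,b).$$

This completes the induction. In particular, $(Q_0,Q_m)$ carries a symbol, contradicting $Q_0=Q_m$. ∎

A port of one cell may still lie in the tag of another. A counting argument shows that this does little harm.

**Lemma 4.2.** *If $G$ has a cell, then some cell has at most $2|T|+1$ vertices lying in other cells. If $G$ also satisfies (R4), then some cell has at most one.*

*Proof.* Let there be $m$ cells. We count the pairs $(Q,v)$ in which $v$ lies in $Q$ and in another cell.

At most $m|T|$ pairs have $v$ in the tag of $Q$. If $v$ is a port of $Q$ and of no other cell, then $v$ lies in the tag of some cell and determines $Q$. This accounts for at most $m|T|$ more pairs.

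In the remaining pairs, $v$ is a port of at least two cells. Suppose there are $e$ such pairs. They involve at most $e/2$ vertices $v$, so Lemma 4.1 gives $e\le m+e/2-1$. Hence $e<2m$.

The total is less than $(2|T|+2)m$. Under (R4), only pairs of the last kind occur, and the total is less than $2m$. ∎

Now run ALR for $\mathcal F_n$ on an arbitrary graph. If the current graph contains an induced member of $\mathcal B$, that obstruction has $s(Q)\le c$. Otherwise the current graph satisfies the rules and its obstructions are its cells, so Lemma 4.2 gives one with $s(Q)\le c$. Lemma 2.1 proves part 1 of Theorem 3.4.

The class $\mathcal C$ is hereditary, so the same two lemmas with $r=1$ prove the first assertion of Theorem 3.5.

## 5. Tight instances

We now realize hypergraphs as graphs that obey the rules. Let $k=|H_n|$, and let $\mathcal K$ be a $k$-uniform hypergraph. Paths, distances, and girth in $\mathcal K$ always refer to its bipartite incidence graph.

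Identify each hyperedge with $V(H_n)$ by an arbitrary bijection, and call it a cell. A vertex may have different roles in different cells. In a cell, the *senders* are $o_1,o_2$ and the ports $p_i$. The *receivers* are the vertices $\lambda_i$ and $r^\sigma_j$. Fix a linear order on the cells.

A *chain of length $m$* is a path $Q_0,x_1,Q_1,\dots,x_m,Q_m$ in which each *junction* $x_i$ is a port of both $Q_{i-1}$ and $Q_i$. Its *origin* is its smallest cell $Q_a$, and its *value* is $t(a,m-a)$. For $m\ge1$, its symbol is $(m,f,t(a,m-a))$, where $f$ is $\mathsf{left}$ if $a=0$, $\mathsf{right}$ if $a=m$, and $\mathsf{inner}$ otherwise. A chain is *active* if no proper subchain, read in the same direction, has a halting value.

**Lemma 5.1.** *Suppose $n\in X$. For every $D$ there is an $L$ such that, whenever $\mathcal K$ has maximum degree at most $D$, its cells can be ordered in polynomial time so that all active chains have length at most $L$.*

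*Proof.* Let $t(a^*,b^*)$ be halting, and put $R=a^*+b^*$. Greedily color the cells with $\chi=(kD)^{R+1}$ colors so that distinct cells within distance $2R$ have different colors. Order the cells by color, breaking ties arbitrarily. Put $L=2R\chi$.

Given a chain of length greater than $L$, start at its cell $Q_{R\chi}$. While there is a smaller cell within $R$ positions along the chain, move to it. Each move lowers the color, so there are at most $\chi-1$ moves. We stop at a cell $Q_i$, with $R\le i\le L-R$, that is smallest among $Q_{i-R},\dots,Q_{i+R}$. The proper subchain from $Q_{i-a^*}$ to $Q_{i+b^*}$ has value $t(a^*,b^*)$, so the chain is not active. ∎

The bound $L$ does not depend on the girth. For the next two lemmas, assume that

$$\text{active chains have length at most }L,\text{ and }\mathcal K\text{ has girth greater than }10(L+2).\tag{5.1}$$

Define a graph $G(\mathcal K)$ on the vertices of $\mathcal K$. First place the edges of $H_n$ on each cell. Then, for each active chain $Q_0,x_1,\dots,Q_m$ with $m\ge1$ and symbol $\sigma$, add the following *extra edges*:

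* the four edges $o_i(Q_0)\,r^\sigma_j(Q_m)$;
* if the origin is $Q_0$ and $m\le n$, the edges $p_{m+i-1}(Q_0)\,\lambda_i(Q_m)$ for those $i\in\{1,2,3,4\}$ with $p_{m+i-1}(Q_0)\ne x_1$.

The ends of every edge are joined in $\mathcal K$ by a path of length at most $2L+2$, which is unique by (5.1). For an extra edge, this path passes through at least two cells. One end is a sender in its cell on the path, the other is a receiver, and each interior vertex is a port in both its cells on the path. In particular, no extra edge lies within a cell, so every cell induces $H_n$.

**Lemma 5.2.** *The tags of $G(\mathcal K)$ are exactly the tags of the cells, and their ports are exactly the ports of those cells. Consequently, the induced copies of $H_n$ are exactly the cells.*

*Proof.* We first show that a clique containing an extra edge $xy$ has at most nine vertices. Let $x$ be a sender in the first cell $Q$ of the path from $x$ to $y$, and let $y$ be a receiver in the last cell $Q'$. By (5.1), the short paths between vertices of the clique all lie in a tree. For another clique vertex $w$, let $z$ be the median of $x,y,w$ in this tree.

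*Case $z=y$.* Then $xw$ is an extra edge whose path has $y$ as an interior vertex. This is impossible, since $y$ is not a port of $Q'$.

*Case $z=x$.* Then $wy$ is extra. So $w$ is a sender in its first cell toward $x$, and $x$ is a port in its first cell toward $w$. An extra edge cannot join two senders, so these two cells coincide. Two such vertices $w$ in different cells would again be senders joined by an extra edge. Thus all vertices in this case are senders of a single cell.

*Case $z\notin\{x,y\}$.* Suppose $w\notin Q\cup Q'$. Both $xw$ and $yw$ are then extra, so $w$ is a receiver in its first cell toward $x$ and a sender in its first cell toward $y$. If $w\ne z$, these cells coincide. If $w=z$, then $w$ is a port in both. Either way we have a contradiction. So $w$ lies in $Q$ or $Q'$. There it is either a junction of the path from $x$ to $y$, or the end of an extra edge to $y$ or $x$, respectively. In neither case does its role belong to $Z$.

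The clique is therefore covered by the copies of $Y_n$ in three cells. Cliques of $Y_n$ have at most three vertices, which proves the claim.

A clique on ten vertices thus has no extra edge, and by (5.1) it lies in one cell. Now let $\tau$ be any tag. Each vertex of $\tau\setminus Z(\tau)$, and each port of $\tau$, forms a ten-vertex clique with $Z(\tau)$. Distinct cells share at most one vertex, so $\tau$ and all its ports lie in a single cell. Lemma 3.2 finishes the proof. ∎

**Lemma 5.3.** *The graph $G(\mathcal K)$ satisfies (R1)–(R3).*

*Proof.* Rule (R1) follows from Lemma 5.2.

Let $Q\ne Q'$ be cells within distance $2L+4$. Suppose the short path between them leaves $Q$ through $x_0$ and enters $Q'$ through $y_0$. Uniqueness of short paths gives the following fact.

$(*)$ *An edge between a sender of $Q$ other than $x_0$ and a receiver of $Q'$ other than $y_0$ can only have been added for an active chain from $Q$ to $Q'$.*

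We draw two consequences. First, $(Q,Q')$ carries $\sigma$ if and only if an active chain from $Q$ to $Q'$ has symbol $\sigma$. Indeed, if the four edges for a symbol are present, the cells are within distance $2L+4$, and one of the four edges has sender different from $x_0$ and receiver different from $y_0$. So $(*)$ applies. The converse follows from the construction and the uniqueness of the chain.

Second, consider an active chain of length $m\ge1$ from $Q$ to $Q'$ with origin $Q$. If $m\le n$, then window $m$ is the only window of $Q$ lit by $Q'$. If $m>n$, none is lit. To see this, note that window $m$ is lit by construction when $m\le n$. Conversely, a lit window has two vertices $q_i\ne x_0$ adjacent to the corresponding $\lambda_i(Q')$. By $(*)$, we have $m\le n$ and $q_i=p_{m+i-1}$ for both. As the ports induce a path, these two positions determine the window.

Every chain of length 1 is active, so (R2) follows.

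Now assume the hypotheses of (R3). There is an active chain from $\tau_2$ to $\tau_3$, of length $m\equiv d-1\pmod 3$, possibly with $m=0$. Suppose $m\ge1$ and $x$ is its first junction. The short path from $\tau_1$ to $\tau_3$ would then be a chain of length $m-1$ or $m$, whereas this pair has phase $m+1$. So $x$ is not the first junction. Likewise $y$ is not the last junction. If $m=0$, we have $x\ne y$ by hypothesis.

It follows from (5.1) that adding $\tau_1$ and $\tau_4$ at the two ends produces a chain $P$. Removing either end of $P$ leaves an active chain with a nonhalting value. Hence $P$ is active, and $(\tau_1,\tau_4)$ carries its symbol.

Removing an end other than the origin does not change the origin. This gives (a), and (b) then follows from the definition of $t$. For (c), the lit window $(q_1,\dots,q_4)$ must be window $m+1$. So $q_5=p_{m+5}$ and $m+2\le n$. Window $m+2$ is therefore lit by $\tau_4$, and the value $t(0,m+2)$ of $P$ is as required. ∎

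Thus, under (5.1), *the solutions of $\mathcal F_n$-deletion on $G(\mathcal K)$ are exactly the vertex covers of $\mathcal K$.*

**Lemma 5.4.** *If $n\in X$ and $n\ge c$, then $\rho(\mathcal F_n)=k$.*

*Proof.* There are $k$-regular graphs of arbitrarily large girth [8]. Their duals are $k$-uniform hypergraphs in which every vertex has degree 2. By Lemma 5.1, one of these satisfies (5.1). Let $N$ be its number of vertices.

Let $Q$ be the first obstruction that ALR chooses in $G(\mathcal K)$ when all weights are positive. For $v\in Q$, let $Q_v$ be the other cell containing $v$. Give weight 1 to the vertices of $Q$, weight $\delta$ to the other vertices of the cells $Q_v$, and weight $\delta/(2N)$ to the rest.

After the first subtraction, the algorithm removes $Q$. By the girth bound, every remaining obstruction contains a vertex of weight at most $\delta/(2N)$. There are at most $N$ further subtractions, so no vertex of $Q_v\setminus\{v\}$ reaches weight zero. The output must therefore contain every $v\in Q$, and it costs at least $k$.

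On the other hand, one vertex of $Q$ together with all vertices outside $Q$ is a solution of cost at most $1+N\delta$. Let $\delta\to0$. ∎

This calculation also shows that the adaptive choice in line 5 matters. The hypergraph consisting only of $Q$ and the cells $Q_v$ is acyclic, so it satisfies (5.1) for every $n$. An algorithm allowed to choose an arbitrary obstruction could start with $Q$. Its ratio would be $k$ even when $n\notin X$.

## 6. Hardness of approximation

We use the known hardness of hypergraph vertex cover.

**Theorem 6.1** (see [7, 12]). *For every $k\ge3$ and $\epsilon>0$ there is a $\Delta$ such that it is NP-hard to distinguish the following cases for a $k$-uniform hypergraph of maximum degree at most $\Delta$:*

* *some vertex cover contains at most a $\frac1{k-1}+\epsilon$ fraction of the vertices;*
* *every set containing at least an $\epsilon$ fraction of the vertices contains a hyperedge.*

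*Under the UGC, $\frac1{k-1}$ can be replaced by $\frac1k$.*

The first statement is due to Dinur et al. [7], and the degree bound is recorded with Theorem 5 in the arXiv version of [11]. The second is due to Khot and Regev [12]. Their reduction replaces each variable by a block of constant size, and joins blocks only when their variables have a common neighbor. It therefore gives bounded degree when the unique game has bounded degree, which can be arranged by the standard expander replacement (see [18]).

We need to increase the girth while keeping the degree independent of it.

**Lemma 6.2.** *For all $k,\Delta,\epsilon$ there is a $D$ such that, for every $g$, a polynomial-time algorithm transforms any $k$-uniform hypergraph of degree at most $\Delta$ into one of degree at most $D$ and girth greater than $g$. The fraction of vertices in a minimum cover does not increase. If every set of density at least $\epsilon$ in the input contains a hyperedge, so does every set of density at least $2\epsilon$ in the output.*

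*Proof.* Put $q=k\Delta$, $C=\lceil 8k\epsilon^{-k}\rceil$, and $D=4(qCk)^2$. We first build a gadget of constant size. For large $N$, choose lists $E_1,\dots,E_q$, each consisting of $CN$ independent uniform tuples from $[N]^k$.

Fix $i$ and sets $A_1,\dots,A_k\subseteq[N]$ of size at least $\epsilon N$. The expected number of tuples of $E_i$ in $A_1\times\dots\times A_k$ is at least $8kN$. By the Chernoff bound, there are fewer than $4kN$ with probability at most $e^{-kN}$. There are at most $q2^{kN}$ choices of $i$ and the sets. So with probability $1-o(1)$, every such product contains at least $4kN$ tuples of every list.

Consider the incidence multigraph between $[N]$ and all the tuples. Its expected number of cycles of length $2\ell$ is at most $(qCk^2)^\ell$, where a repeated entry counts as a cycle of length 2. With probability $1-o(1)$, removing at most $N$ tuples destroys all cycles of length at most $\max\{g,2\}$.

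By Markov's inequality, a given entry agrees with at least $D$ other entries with probability at most $qCk/D$. The expected number of tuples having such an entry is at most $(qCk)^2N/D=N/4$. So with probability at least $3/4$ there are at most $N$ of them, and we remove these too.

All three events hold for some $N$ and some outcome. We fix the resulting gadget. It has degree at most $D$, girth greater than $g$, and no repeated entries. Every list still meets every product above.

Now let the input have vertex set $U$. Greedily color its hyperedges with $q$ colors so that intersecting hyperedges get different colors. The output has vertex set $U\times[N]$. For each hyperedge $(u_1,\dots,u_k)$, listed in a fixed order, and each tuple $(a_1,\dots,a_k)$ in the list of its color, include the hyperedge $\{(u_1,a_1),\dots,(u_k,a_k)\}$.

Project each vertex to its second coordinate and each hyperedge to its tuple. By the choice of colors, this map of incidence graphs is injective on every neighborhood. So the output has degree at most $D$. Also, a cycle maps to a closed nonbacktracking walk of the same length, so the girth exceeds $g$.

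If $S$ covers the input, then $S\times[N]$ covers the output. Finally, a set of density at least $2\epsilon$ contains at least $\epsilon N$ points above each $u$ in a subset of $U$ of density at least $\epsilon$. That subset contains a hyperedge, and the corresponding list supplies a hyperedge within the given set. ∎

*Completion of the proofs of Theorems 3.4 and 3.5.* Let $n\in X$ and $\epsilon>0$. Choose $\Delta$ by Theorem 6.1, then $D$ by Lemma 6.2, then $L$ by Lemma 5.1, and finally $g=10(L+2)$. All of these are constants.

Apply Lemma 6.2 to an instance of Theorem 6.1, order the cells by Lemma 5.1, and construct $G(\mathcal K)$. This takes polynomial time. The solutions of $\mathcal F_n$-deletion are the vertex covers of $\mathcal K$. So in the first case the optimum is at most a $\frac1{k-1}+\epsilon$ fraction of the vertices, or $\frac1k+\epsilon$ under the UGC. In the second case it is at least a $1-2\epsilon$ fraction. Since $\epsilon$ is arbitrary, this and Lemma 5.4 prove part 2 of Theorem 3.4.

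For Theorem 3.5, apply Theorem 6.1 and Lemma 6.2 with uniformity $n+3$. Let the vertices of each hyperedge be its ports, and add $|T|$ new vertices to form its tag. This preserves the degree and girth bounds. By Lemmas 5.2 and 5.3, the resulting graph satisfies (R1)–(R4). In an unweighted solution, any new vertex can be replaced by a port of its cell, so the optimum is unchanged. This gives hardness $n+2-\epsilon$. ∎

## 7. Concluding remarks

Theorem 3.4 also limits what can be proved about a single algorithm. Fix a sound, recursively axiomatized theory of arithmetic, and let $X$ be the halting set. The integers $n\ge c$ for which the theory proves $\rho(\mathcal F_n)<k$ form a recursively enumerable set disjoint from $X$. This set must omit infinitely many nonmembers of $X$. For those $n$, ALR is a $c$-approximation, yet the theory proves no bound better than $k$.

The family $\mathcal B$ is artificial and the constant $c$ is large. Our results do not prevent the analysis of particular problems, and they give no new bound for data migration. The construction also depends on forbidding *induced* subgraphs, since the rules force edges to be present.

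We leave two questions open. Is it already undecidable whether $\mathcal F$-deletion has a 2-approximation? And for a single induced pattern, can one decide whether the factor $k$ is optimal?
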